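\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}

\title{\MakeUppercase{A Complete Class Theorem for Adversarial Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that nothing is lost by basing inference in a simulable structural model on a discriminator that sees one observation at a time. Take any statistical procedure as a black box. In time polynomial in the sample size and the number of parameter values, we train a discriminator whose outputs multiply into a likelihood from which the procedure can be reproduced at every parameter value. This holds in finite samples and requires only independent observations. It implies that the adversarial estimator attains the rate of any given estimator up to a logarithm, even when the support depends on the parameter. Our main theorem shows that a likelihood with this product structure can be computed by rerunning the procedure a number of times that depends neither on the sample size nor on the distributions in the model. The proof uses the product test from quantum information theory. In regular models, it follows that every $\sqrt n$-consistent estimator is dominated by one with the linear expansion of a logistic adversarial estimator, at an arbitrarily slowly growing multiple of its cost.
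\end{abstract}

\section{Introduction}

Many structural models are easy to simulate but have a likelihood that cannot be evaluated. A researcher with such a model can choose among simulated moments, indirect inference, approximate Bayesian computation, neural networks that map a whole data set to an estimate, and methods tailored to the model. Classical theory says that none of these can beat the likelihood. It does not say where to look when the likelihood is out of reach.

Kaji, Manresa, and Pouliot (2023, henceforth KMP) propose to look among \emph{discriminators}, that is, classifiers applied to one observation at a time. They prove that the resulting adversarial estimator is efficient if the model is smooth, the discriminator approximates the true likelihood ratio, and an orthogonality condition holds. They also ask what happens when the discriminator is not that rich. This case cannot be avoided. If pseudorandom generators exist, two distributions can be cheap to simulate and nearly disjoint, and yet no polynomial-time classifier can tell them apart (Goldreich, 1990). The relevant benchmark is then the best method one can actually run. Such a method may combine the observations in any way, so it is not clear that a discriminator can keep up with it.

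This paper shows that it can. We treat the competing procedure as a black box and work on a finite grid of parameter values. There are three sets of results.

First, one can train in polynomial time a discriminator $D$ for which $\prod_i D_\theta(X_i)$ behaves as a likelihood and is sufficient for the competitor, up to a prescribed error (Theorem \ref{thm:train} and Corollary \ref{cor:complete}). Rules based on discriminators thus form an approximately complete class among feasible procedures. With discriminators trained in this way, the minimax estimator of KMP inherits the competitor's rate of convergence up to a logarithm, without smoothness or orthogonality (Theorem \ref{thm:rate}).

Second, the product structure costs only a constant factor. If a posterior is not close to a product over observations, it can be strictly improved by rerunning it on samples that are part real and part simulated (Theorem \ref{thm:dich}). Repeating this step gives our main result (Theorem \ref{thm:main}): a likelihood that is sufficient for the competitor and approximately factorizes over observations can be computed with a number of reruns that is \emph{free of the sample size and of the distributions in the model}.

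Third, in regular models this yields a Rao--Blackwell theorem that needs neither a likelihood nor a sufficient statistic (Theorem \ref{thm:regular}). Any $\sqrt n$-consistent estimator, however biased or nonnormal, can be converted into an asymptotically linear estimator that has valid standard errors and is at least as precise. The number of reruns may diverge as slowly as we wish.

Existing theory for simulation-based and adversarial estimators obtains precision by approximating the true likelihood or its score (Gallant and Tauchen, 1996; Nickl and P\"otscher, 2010; Shen, Chen, and Zhang, 2022; Jiang, Wang, and Yang, 2026). So does the literature that multiplies classifier outputs to form a likelihood (Cranmer, Pavez, and Louppe, 2015; Kaji and Ro\v{c}kov\'a, 2023). We make no approximation assumption.

The closest earlier results are in complexity theory. Marcussen, Putterman, and Vadhan (2025) and Dwork and Tankala (2025) characterize how well small circuits can test between two distributions from $n$ observations. At a fixed total error, the overhead in the latter paper's Theorem 1.4 is of order $n^3$. Our Theorem \ref{thm:train} extends their approach to many parameter values, general decision problems, and an explicit training algorithm. Its proof uses the boosting method of Trevisan, Tulsiani, and Vadhan (2009) and H\'ebert-Johnson et al.\ (2018), with tests that may inspect the classifier's own output as in Dwork et al.\ (2021), Zhao et al.\ (2021), and Gopalan et al.\ (2023). The main new idea is the one that removes $n$ from the cost. We impose factorization across just one random split of the sample, repeat until the gain is small, and then invoke the product test of Harrow and Montanaro (2013) to conclude that the result factorizes across all observations.

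Section \ref{sec:frame} sets up the problem and the algorithm. Section \ref{sec:ex} gives examples and lists limitations. Section \ref{sec:theory} states the results. Proofs are in the Appendix.

\section{Framework}\label{sec:frame}

Let $\{P_\theta:\theta\in\Theta\}$ be distributions on a Euclidean space $\mathcal X$ of any dimension, from each of which we can simulate. The data $\X=(X_1,\dots,X_n)$ are i.i.d. Until Section \ref{sec:regular}, $\Theta$ is a finite set with $K\geq2$ elements and the distributions are arbitrary. We write $Pf=\int f\,dP$, $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\Delta$ for the probability simplex on $\Theta$. The symbol $\E_\theta$ is expectation under $P_\theta^n$. The symbol $\E$ is expectation when $\vartheta$ is uniform on $\Theta$ and $\X\sim P_\vartheta^n$. The letters $c$ and $C$ denote positive universal constants.

A continuous parameter is handled by a grid. If $h(P_\theta,P_{\theta'})\leq\varepsilon/\sqrt n$, then $P^n_\theta$ and $P^n_{\theta'}$ are within $\varepsilon$ in total variation. Hence a grid of size polynomial in $n/\varepsilon$ suffices for any model that is H\"older continuous in $h$ on a bounded set of fixed dimension.

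A \emph{procedure} is a map $A$ defined on $\mathcal X^n$. It may use a random seed, which we can set. We access $A$ only by running it on samples of our choice. The \emph{cost} of an algorithm is the number of runs of $A$ plus the number of simulated samples of size at most $n$. Several competitors can be stacked into one $A$.

A \emph{forecast} is a map $p:\mathcal X^n\to\Delta$, which we read as a normalized likelihood. A \emph{discriminator} is a map $D:\mathcal X\to\Delta$. For two parameter values, $D_{\theta'}/(D_{\theta'}+D_\theta)$ is a binary discriminator of the kind used by KMP. A discriminator defines the forecast
\[
	\pi^D_\theta(\x)=\frac{\prod_{i=1}^nD_\theta(x_i)}{\sum_{\theta'}\prod_{i=1}^nD_{\theta'}(x_i)},
\]
which we take to be uniform where the denominator vanishes.

A \emph{test} is a $[0,1]$-valued function $w$ of $(A(\X),p(\X))$. When $p=\pi^D$, we also allow it to depend on $D(X_1),\dots,D(X_n)$. The forecast \emph{passes $w$ at level $\varepsilon$} if
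\begin{equation}\label{eq:pass}
	\max_{\theta\in\Theta}\,\bigl|\E[(\one\{\vartheta=\theta\}-p_\theta(\X))\,w]\bigr|\leq\varepsilon .
\end{equation}
Passing all tests at level $0$ means that $p$ is the posterior of $\vartheta$ given $(A,p)$. In that case $p$ is the likelihood of the pair $(A,p)$, and $A$ adds no information to $p$. Each statistical conclusion below needs only a short list of tests, but the list may depend on the forecast. An \emph{auditor of size $B$} is a routine that receives a forecast, uses at most $B$ runs, simulated samples, and evaluations of the forecast, and returns at most $B$ tests. A fixed list is a special case.

Let $\mu=K^{-1}\sum_\theta P_\theta$. A discriminator with positive coordinates defines measures $Q_\theta$ by $dQ_\theta=KD_\theta\,d\mu$. We can simulate from the normalized measure $\bar Q_\theta$ by drawing $x\sim\mu$ and accepting it with probability $D_\theta(x)$. For $f:\mathcal X\to[0,1]$, let
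\[
	v_\theta(f)=\E[(\one\{\vartheta=\theta\}-D_\theta(X_1))f(X_1)]=(P_\theta f-Q_\theta f)/K .
\]
This is the rate at which the cross-entropy $-\E\log D_\vartheta(X_1)$ falls when $f$ is added to the logit of class $\theta$. The algorithm below minimizes cross-entropy. Its inputs $f$ come from placing one observation in a stored synthetic sample and running the competitor.

\begin{alg}[Training a discriminator against a procedure]\label{alg:train}
Set $\gamma=\varepsilon/(18nK)$ and $D_\theta\equiv1/K$. To \emph{update along $(\theta,f)$}, multiply $D_\theta$ by $e^{\pm2\gamma f}$, with the sign of the estimate of $v_\theta(f)$, and renormalize $D$. Every estimate is an average over $R'$ fresh draws of $(\vartheta,X_1)$.
\begin{enumerate}
\item Estimate $v_\theta(1)$ for each $\theta$. If some estimate is at least $\gamma$ in absolute value, update along one such $(\theta,1)$ and return to step 1.
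\item Obtain the auditor's tests $w$ for $\pi^D$. Let $\mathcal W$ consist of the constant $1$, these tests, and the products $\pi^D_\theta w$.
\item For each $\theta\in\Theta$, $W\in\mathcal W$, and $i\leq n$, do the following $R$ times. Draw $z_1,\dots,z_{i-1}$ from $\bar Q_\theta$, draw $z_{i+1},\dots,z_n$ from $P_\theta$, and draw a seed for $A$. Let $f(x)$ be the value of $W$ at the sample $(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_n)$ with this seed. Estimate $v_\theta(f)$.
\item If some estimate is at least $\gamma$ in absolute value, update along one such $(\theta,f)$ and return to step 1. Otherwise, output $D$.
\end{enumerate}
The numbers $R$ and $R'$, and caps on the loops, are set in the proof of Theorem \ref{thm:train}.
\end{alg}

\section{Illustration with Two Examples}\label{sec:ex}

\subsection{Normal Location Model}

Let $P_\theta=N(\theta,1)$ with $\theta=\pm n^{-1/2}$, and let $A$ report the sign of $Z=n^{-1/2}\sum_iX_i$. The true likelihood ratio is $e^{2Z}$, while the likelihood ratio of $A$ takes only two values.

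The loss can be detected without knowing the true likelihood. Take two independent samples $\X$ and $\X'$, and exchange their observations at a random set $S$ of positions to obtain $\X^S$ and $\X'^S$. Any function $\psi$ that is a product over observations satisfies
\begin{equation}\label{eq:swap}
	\psi(\X)\psi(\X')=\psi(\X^S)\psi(\X'^S).
\end{equation}
The likelihood ratio of $A$ violates this identity, since both original sums can be positive while one exchanged sum is negative.

The loss can also be repaired. Keep one half of the real data, simulate the other half, and run $A$. The probability of a positive answer is strictly increasing in the normalized sum of the real half. A fixed number of reruns therefore recovers each half sum, and hence $Z$, to a fixed accuracy, whatever $n$ is. Theorem \ref{thm:dich} shows that this is general: a failure of \eqref{eq:swap} always points to information that reruns can extract.

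\subsection{Parameter-Dependent Support}

In the Roy model of KMP, the set of wages at which an agent can choose a sector moves with $\theta$. A simple model with this feature is $X=\theta+\tilde X$, where $\tilde X$ is standard exponential and $\theta\in[0,1]$. It is not differentiable in quadratic mean, and $A=\min_iX_i$ converges at rate $1/n$.

For the test $\one\{A\geq t\}$, step 3 of Algorithm \ref{alg:train} produces the input $f(x)=\one\{x\geq t\}$ whenever the synthetic observations exceed $t$. These step functions are what is needed to represent the likelihood ratios, and the algorithm finds them without being told about the support. Since $h(P_\theta,P_{\theta'})^2\leq|\theta-\theta'|$, a grid of mesh $c/n$ suffices. Theorem \ref{thm:rate} then gives an adversarial estimator whose error from $n'$ observations is $O_P(\log n'/n')$.

\subsection{Challenges of the Approach}

Our results describe what is possible, and we do not offer the algorithms as practical recipes. The polynomials have high degree, the constant in Theorem \ref{thm:main} is exponential in a power of $K/\varepsilon$, and a grid is exponential in the number of parameters. The discriminators are built from the competitor and trained on simulated data. We do not claim that gradient descent on a generic network finds them, and we do not verify the orthogonality condition of KMP. Finally, independence across observations is essential, so time series are not covered.

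\section{Statistical Properties}\label{sec:theory}

\subsection{Completeness}

We first show that training succeeds in every model. Running time counts an arithmetic operation, a run, a simulated draw, a call to the auditor, and the evaluation of a test as one step each.

\begin{thm}[Training of discriminator]\label{thm:train}
For every model, procedure $A$, auditor of size $B$, and $\varepsilon\in(0,1)$, Algorithm \ref{alg:train} has cost and running time polynomial in $n$, $K$, $B$, and $1/\varepsilon$. Its output $D$ can be evaluated at a point with $O(n^2K^2\varepsilon^{-2}\log K)$ runs of $A$. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:fool}
	|P_\theta^nW-Q_\theta^nW|\leq\varepsilon/2\quad\text{for all }\theta\in\Theta\text{ and all }W\text{ in the final list }\mathcal W,
\end{equation}
and $\pi^D$ passes at level $\varepsilon$ the tests that the auditor returns for it. For independent observations with different distributions, the same holds with one discriminator for each position.
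\end{thm}

The last sentence covers designs with fixed covariates. A suitable auditor turns the theorem into a comparison of experiments in the sense of Blackwell (1953).

\begin{coro}[Complete class]\label{cor:complete}
Let $A$ take $M$ values. Fix a prior $\rho$, a loss $L(\theta,a)\in[0,1]$, and $\alpha\in(0,1)$. There is an auditor for which, with probability at least $1-2\varepsilon$, the forecast $p=\pi^D$ has the following properties. The auditor's size is polynomial in $K$, $M$, $1/\varepsilon$, and the logarithm of the maximal number of rounds.
\begin{enumerate}
\item[(i)] The auditor finds a randomized rule that depends on the data only through $p(\X)$ and whose distribution is within $2KM\varepsilon$ of that of $A(\X)$ in total variation, under every $\theta$.
\item[(ii)] The rule $\arg\min_a\sum_\theta\rho_\theta p_\theta(\X)L(\theta,a)$ has Bayes risk at most that of $A$ plus $2K\varepsilon$.
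\item[(iii)] The set $\{\theta:p_\theta(\X)\geq\alpha/K\}$ has coverage at least $1-\alpha-K\varepsilon$ under every $\theta$.
\end{enumerate}
\end{coro}

Part (i) does not involve the loss. One rule matches the risk function of $A$ for all bounded losses at once.

\subsection{Rate of Convergence}

We now return to the minimax estimator of KMP. Given $D$, let
\[
	u_{\theta'\theta}=\frac{D_{\theta'}-D_\theta}{D_{\theta'}+D_\theta},\qquad
	\mathcal D=\Bigl\{\frac12+\frac{u_{\theta'\theta}}4:\theta,\theta'\in\Theta\Bigr\}.
\]
With $n'$ real observations and $m$ simulated observations $X_{i,\theta}\sim P_\theta$, the adversarial estimator is
\[
	\hat\theta=\mathop{\arg\min}_{\theta\in\Theta}\,\max_{\tilde D\in\mathcal D}\ \frac1{n'}\sum_{i=1}^{n'}\log\tilde D(X_i)+\frac1m\sum_{i=1}^m\log(1-\tilde D(X_{i,\theta})).
\]
The simulation shocks may be shared across $\theta$. The real data may come from a distribution $P_0$ outside the model.

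\begin{thm}[Rate of convergence of adversarial estimator]\label{thm:rate}
Let $d$ be a pseudometric on $\Theta$. Suppose that a $\Theta$-valued procedure satisfies $P_\theta^n(d(A,\theta)\leq r)\geq3/4$ for every $\theta$. Run Algorithm \ref{alg:train} with $\varepsilon=c/n$ and a suitable fixed list of $O(K^2)$ tests, and suppose that \eqref{eq:fool} holds. If $h(P_0,P_{\theta_0})^2\leq c/n$ and $n'\wedge m\geq Cn\log(K/\alpha)$, then $d(\hat\theta,\theta_0)\leq2r$ with probability at least $1-\alpha$.
\end{thm}

Thus, in a model that is H\"older continuous in $h$ on a bounded parameter set, any polynomial-time estimator with uniform rate $n^{-a}$ is matched by a polynomial-time adversarial estimator with rate $(\log n/n)^a$.

\subsection{A Cost That Does Not Grow with the Sample Size}

Theorem \ref{thm:train} reruns the competitor a polynomial number of times in $n$. This leaves room for procedures that process the sample jointly to be much faster than any procedure with the product structure. We show that they gain at most a constant factor.

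\begin{defn}[Factorizable forecast]
A forecast $p$ is \emph{$\varepsilon$-factorizable} if for every $\theta$ there is a discriminator $D$ with $\E_\theta\|p(\X)-\pi^D(\X)\|_1\leq\varepsilon$.
\end{defn}

This is a finite-sample counterpart of asymptotic linearity. Like an influence function, $D$ may depend on the true $\theta$ and need not be computed in order to compute $p$.

We measure the quality of a forecast by its Brier risk $b(p)=\E\sum_\theta(\one\{\vartheta=\theta\}-p_\theta(\X))^2$. We call $p$ \emph{$\eta$-calibrated} if it passes at level $\eta$ the tests $\one\{p_\theta<2\eta\}$ and $\eta p_{\theta'}/(p_\theta\vee\eta)$ for all $\theta,\theta'$. The posterior given any statistic is $\eta$-calibrated for every $\eta$.

\begin{thm}[Factorize or improve]\label{thm:dich}
Let $\eta\in(0,1)$ and let $p$ be an $\eta$-calibrated forecast, given as a black box. At cost $\poly(K/\eta)$, one can construct and evaluate a random forecast $p'$ such that at least one of the following holds.
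\begin{enumerate}
\item[(i)] The expected value of $b(p')$ is at most $b(p)-\eta^9/4$.
\item[(ii)] The forecast $p$ is $CK^{3/2}\eta^{1/8}$-factorizable.
\end{enumerate}
\end{thm}

Since the Brier risk is bounded, improvement cannot go on forever. This gives the main theorem.

\begin{thm}[Completeness at constant cost]\label{thm:main}
For all $K$, $B$, and $\varepsilon\in(0,1)$, there is $N\leq B^C\exp(\poly(K/\varepsilon))$ with the following property. For every sample size $n$, every model with $K$ parameter values, every procedure $A$, and every auditor of size $B$, a randomized algorithm of cost at most $N$ constructs a forecast $p$ that can be evaluated on a sample with at most $N$ runs of $A$. With probability at least $1-\varepsilon$, this forecast is $\varepsilon$-factorizable and passes at level $\varepsilon$ the tests that the auditor returns for it. Corollary \ref{cor:complete} holds for this forecast, at a cost that depends only on $K$, $M$, and $\varepsilon$.
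\end{thm}

\begin{rem}
In local experiments, regular or not, one discriminator serves every $\theta$. Suppose that $nh(P_\theta,P_{\theta'})^2\leq H$ for all pairs. Append $\mu$ to the model before applying the theorem, and take the discriminator that belongs to $\mu$. Since $dP_\theta/d\mu\leq K$, we have $\mu(dP_\theta/d\mu-1)^2\leq4Kh(P_\theta,\mu)^2\leq4KH/n$. The Cauchy--Schwarz inequality then gives $\E_\theta\|p-\pi^D\|_1\leq e^{2KH}\sqrt{2\varepsilon}$ for every $\theta$.
\end{rem}

\subsection{What If the Model Is Regular?}\label{sec:regular}

Now let $\Theta\subset\mathbb R^k$ be open, and let $\theta_0$ lie in a given compact subset. The model and the dimension of $\mathcal X$ may change with $n$, so the likelihood can remain intractable as the sample grows.

\begin{asm}[Regular model]\label{asm:dqm}
There are scores $\dot\ell_\theta$ such that, uniformly in $n$ and $\theta$, $\int(\sqrt{dP_{\theta+t}}-\sqrt{dP_\theta}-\frac12t^\top\dot\ell_\theta\sqrt{dP_\theta})^2=o(\|t\|^2)$ as $t\to0$, and $P_\theta\|\dot\ell_\theta\|^2\one\{\|\dot\ell_\theta\|>a\}\to0$ as $a\to\infty$.
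\end{asm}

\begin{asm}[$\sqrt n$-consistent competitor]\label{asm:pilot}
$\sup_{n,\theta}P_\theta^n(\sqrt n\|A-\theta\|>a)\to0$ as $a\to\infty$.
\end{asm}

The estimator is as follows. Set $\tau=A(\X)+H_nU/\sqrt n$, where $U$ is uniform on $[-1,1]^k$ and $H_n\to\infty$ slowly. The perturbation makes $\tau$ asymptotically independent of the data. Apply Theorem \ref{thm:main} to the model $\{P_{\tau+t/\sqrt n}:t\in F_n\}$, where the finite sets $F_n$ increase slowly to $\mathbb Q^k$. Let $\Lambda_{n,t}=p_t(\X)/p_0(\X)$. Following Le Cam's construction (Le Cam and Yang, 2000, Chapter 6), fit a quadratic using the coordinate vectors $e_j$:
\begin{gather*}
	\hat J_{jl}=\log\Lambda_{n,e_j}+\log\Lambda_{n,e_l}-\log\Lambda_{n,e_j+e_l},\\
	\hat S_j=\log\Lambda_{n,e_j}+\hat J_{jj}/2,\qquad
	\check\theta=\tau+\hat J^{-1}\hat S/\sqrt n .
\end{gather*}

\begin{thm}[Rao--Blackwell theorem without a likelihood]\label{thm:regular}
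Suppose that Assumptions \ref{asm:dqm} and \ref{asm:pilot} hold, and let $N_n\to\infty$ arbitrarily slowly. The tuning can be chosen, independently of $\theta_0$, so that $(\check\theta,\hat J)$ has cost at most $N_n$ for large $n$ and the following hold.
\begin{enumerate}
\item[(i)] On a possibly enlarged probability space, there are random functions $s_n$, independent of the data, with $P_{\theta_0}s_n=0$ and
\[
	\sqrt n(\check\theta-\theta_0)=\hat J^{-1}\frac1{\sqrt n}\sum_{i=1}^ns_n(X_i)+o_P(1).
\]
Both $P_{\theta_0}s_ns_n^\top$ and $P_{\theta_0}s_n\dot\ell_{\theta_0}^\top$ equal $\hat J+o_P(1)$, both $\hat J$ and $\hat J^{-1}$ are $O_P(1)$, and $\hat J^{1/2}\sqrt n(\check\theta-\theta_0)$ is asymptotically standard normal.
\item[(ii)] Suppose that $(\sqrt n(A-\theta_0),\sqrt n(\check\theta-\theta_0),\hat J)\leadsto(V,Y,J)$ under $\theta_0$ along a subsequence. Then it converges along that subsequence under $\theta_0+t/\sqrt n$ for every $t$. In the limit, $Y\mid J\sim N(t,J^{-1})$ and $J$ is independent of $V$. Neither the law of $J$ nor the law of $V$ given $(Y,J)$ depends on $t$.
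\end{enumerate}
\end{thm}

The expansion in (i) is the one KMP derive for a logistic discriminator with inputs $s_n$ when $n/m\to0$. Part (ii) says that the competitor is asymptotically a garbling of $(\check\theta,\hat J)$. Given $J$, the variable $V$ is a randomized estimator in a normal location model. The minimax theorem for that model (van der Vaart, 1998, Proposition 8.6) therefore gives, for every bowl-shaped loss $L$,
\[
	\sup_t\E_tL(V-t)\ \geq\ \E_0L(Y)=\sup_t\E_tL(Y-t).
\]
If $A$ is regular, the comparison holds at every $t$. The convolution theorem of H\'ajek (1970) asserts that a better normal estimator exists, but that estimator uses the true score. Klaassen (1987) recovers the influence function of an estimator already assumed to be asymptotically linear. Theorem \ref{thm:regular} constructs the better estimator from $A$ and the simulator alone.

\section*{Appendix}

Lemmas \ref{lem:step}--\ref{lem:rigid} are stated and proved after the proofs of the theorems.

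\begin{proof}[Proof of Theorem \ref{thm:train}]
Cap the number of rounds at $\lceil2\gamma^{-2}\log K\rceil+1$. Call an execution \emph{good} if two conditions hold:
\begin{enumerate}
\item[(a)] every estimate is within $\gamma/2$ of its target;
\item[(b)] whenever the random $f$ drawn for $(\theta,W,i)$ has probability more than $\gamma$ of satisfying $|v_\theta(f)|>2\gamma$, one of the $R$ draws satisfies it.
\end{enumerate}
Given the past, an instance of (a) fails with probability at most $2e^{-R'\gamma^2/8}$, and an instance of (b) with probability at most $e^{-\gamma R}$. By a union bound, polynomial $R$ and $R'$ make the execution good with probability at least $1-\varepsilon/2$.

In a good execution, every update has the right sign and $|v_\theta(f)|\geq\gamma/2$. By Lemma \ref{lem:step}, it lowers the cross-entropy by at least $\gamma^2/2$. The cross-entropy starts at $\log K$ and is nonnegative, so the algorithm stops within the cap. Whenever step 1 is passed, $Z_\theta=Q_\theta(\mathcal X)$ satisfies $|Z_\theta-1|\leq2K\gamma$. The acceptance probability in simulating $\bar Q_\theta$ is then at least $1/(2K)$, so a polynomial cap on the number of trials adds at most $\varepsilon/2$ to the failure probability.

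To evaluate $D$ at $x$, replay the updates in order. Each input $f(x)$ requires one run of $A$, the value at $x$ of the preceding discriminator, and the stored values of that discriminator at the $z_j$. So there is one run per update. The bounds on cost and time follow.

Consider the last round of a good execution. Every drawn $f$ has $|v_\theta(f)|\leq2\gamma$. By (b) and $|v_\theta(f)|\leq1$, the mean of $|v_\theta(f)|$ over the random $f$ is at most $3\gamma$ for each $(\theta,W,i)$. Also, $|(P_\theta-\bar Q_\theta)f|\leq K|v_\theta(f)|+|Z_\theta-1|$. In the identity
\[
	(P_\theta^n-\bar Q_\theta^n)W=\sum_{i=1}^n\bigl[\bar Q_\theta^{i-1}\otimes(P_\theta-\bar Q_\theta)\otimes P_\theta^{n-i}\bigr]W,
\]
the $i$th term is the mean of $(P_\theta-\bar Q_\theta)f$. So the sum is at most $5nK\gamma$ in absolute value. Moreover, $|(\bar Q_\theta^n-Q_\theta^n)W|\leq|Z_\theta^n-1|\leq4nK\gamma$. Since $9nK\gamma=\varepsilon/2$, this proves \eqref{eq:fool}.

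By the definition of $\pi^D$, we have $Q_\theta^nw=\sum_{\theta'}Q_{\theta'}^n(\pi^D_\theta w)$ exactly. Therefore,
\[
	\bigl|\E[(\one\{\vartheta=\theta\}-\pi_\theta^D)w]\bigr|=\frac1K\Bigl|P_\theta^nw-\sum_{\theta'}P_{\theta'}^n(\pi_\theta^Dw)\Bigr|\leq\frac{(K+1)\varepsilon}{2K}\leq\varepsilon .
\]

If the distributions differ across positions, define $\mu$, $D$, $Q_\theta$, and $v_\theta$ separately for each position. Perform step 1 for every position, and apply an update only to the position that produced it. Each position is updated at most $2\gamma^{-2}\log K$ times, so the cap on rounds is multiplied by $n$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complete}]
Given $p$, the auditor fits a multinomial logit $\kappa(p)$ to the label $A(\X)$ with regressors $p_\theta(\X)$. It starts from the uniform classifier and uses the update of Algorithm \ref{alg:train} with $\varepsilon$ in place of $\gamma$. If its Monte Carlo estimates are accurate to $\varepsilon/2$, then by Lemma \ref{lem:step} it stops after at most $2\varepsilon^{-2}\log M$ updates with
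\[
	|\E[(\one\{A=a\}-\kappa_a(p))p_\theta]|\leq2\varepsilon\quad\text{for all }a,\theta .
\]
The stated size makes the estimates accurate in all rounds with probability at least $1-\varepsilon$. Let $a^*(p)$ be the rule in (ii). The auditor returns the tests $\one\{A=a\}$, $\kappa_a(p)$, $L(\theta,A)$, $L(\theta,a^*(p))$, and $\one\{p_\theta<\alpha/K\}$. For each of them, \eqref{eq:pass} reads $|\E_\theta w-K\E[p_\theta w]|\leq K\varepsilon$.

For (i), draw the action from $\kappa(p(\X))$. The preceding bounds give $|P^n_\theta(A=a)-\E_\theta\kappa_a(p)|\leq4K\varepsilon$; sum over $a$ and divide by two. For (ii), the Bayes risk of either rule $\hat a\in\{A,a^*(p)\}$ is within $K\varepsilon$ of $K\E\sum_\theta\rho_\theta p_\theta L(\theta,\hat a)$, and $a^*$ minimizes the integrand. For (iii), $K\E[p_\theta\one\{p_\theta<\alpha/K\}]\leq\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
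Use the tests $\one\{d(A,\theta)\leq r\}$, $(1+u_{\theta'\theta}(X_1))/2$, and $u_{\theta'\theta}(X_1)^2$. By \eqref{eq:fool}, $|Z_\theta^n-1|\leq\varepsilon/2$. Hence, for each $u$ in the family and each $\theta$, the integrals of $u$ and $u^2$ under $P_\theta$ and $Q_\theta$ differ by at most $C\varepsilon$.

\emph{Separation.} Let $d(\theta,\theta_0)>2r$ and $\varphi=\one\{d(A,\theta_0)\leq r\}$. Then $P_{\theta_0}^n\varphi\geq3/4$ and $P_\theta^n\varphi\leq1/4$. Let $\beta=\int\sqrt{dQ_{\theta_0}dQ_\theta}$. By the Cauchy--Schwarz inequality and \eqref{eq:fool}, for small $c$,
\[
	\beta^n\leq\sqrt{Q_{\theta_0}^n\varphi\;Q_\theta^n\varphi}+\sqrt{Q_{\theta_0}^n(1-\varphi)\;Q_\theta^n(1-\varphi)}\leq\frac{\sqrt3}2+C\sqrt\varepsilon\leq0.9 .
\]
Put $\Gamma_\theta=\int(dQ_{\theta_0}-dQ_\theta)^2/(dQ_{\theta_0}+dQ_\theta)$. Then
\[
	\Gamma_\theta\geq h(Q_{\theta_0},Q_\theta)^2=Z_{\theta_0}+Z_\theta-2\beta\geq2\bigl[(1-\varepsilon)^{1/n}-0.9^{1/n}\bigr]\geq\frac1{10n}.
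\]

\emph{Concentration.} Let $\mathbb M_\theta(u)$ be the sample objective at $\tilde D=1/2+u/4$, plus $2\log2$. It is the sum of the sample means of $\log(1+u/2)$ and $\log(1-u/2)$. For $|y|\leq1/2$, we have $y-y^2\leq\log(1+y)\leq y-y^2/3$ and $[\log(1+y)]^2\leq2y^2$. For $|\xi|\leq1$ and $0<\lambda\leq1$, we have $e^{\pm\lambda\xi}\leq1\pm\lambda\xi+\lambda^2\xi^2$. So the mean of $l$ independent copies of $\xi$ is within $\lambda E\xi^2+x/(\lambda l)$ of $E\xi$ with probability at least $1-2e^{-x}$. Take $\lambda=1/12$ and a union bound. With probability at least $1-\alpha$, for all $\theta$ and $u$,
\[
	\tfrac12(P_0-P_\theta)u-\tfrac7{24}(P_0+P_\theta)u^2-\zeta\ \leq\ \mathbb M_\theta(u)\ \leq\ \tfrac12(P_0-P_\theta)u-\tfrac1{24}(P_0+P_\theta)u^2+\zeta,
\]
where $\zeta$ is a universal multiple of $\log(K/\alpha)/(n'\wedge m)$.

\emph{Comparison.} Write $h_0=h(P_0,P_{\theta_0})$. Since $|(P_0-P_{\theta_0})u|\leq h_0\sqrt{2(P_0+P_{\theta_0})u^2}$, the upper bound gives $\max_u\mathbb M_{\theta_0}(u)\leq3h_0^2+\zeta$.

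For $d(\theta,\theta_0)>2r$, take $u=u_{\theta_0\theta}$. Then $(Q_{\theta_0}-Q_\theta)u=(Q_{\theta_0}+Q_\theta)u^2=\Gamma_\theta$. Replacing $Q$ by $P$ changes each of these by at most $C\varepsilon$. Since $|\sqrt{P_0u^2}-\sqrt{P_{\theta_0}u^2}|\leq h_0$, further replacing $P_{\theta_0}$ by $P_0$ changes each by at most $C(h_0\sqrt{\Gamma_\theta+\varepsilon}+h_0^2)$. The lower bound then gives $\mathbb M_\theta(u)\geq\Gamma_\theta/8-C(\varepsilon+h_0^2)-\zeta$. For suitable constants in the statement, this exceeds $3h_0^2+\zeta$, so $\theta$ is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
Draw a uniformly random subset $S$ and a uniformly random permutation $\sigma$ of $\{1,\dots,n\}$. Let $p^\sigma$ be $p$ applied to the permuted sample. Regard the data as \emph{two} independent observations, $\X_S$ and $\X_{S^c}$. Apply the last sentence of Theorem \ref{thm:train} to this sample of size two, with tolerance $\delta$ and procedure $(p,p^\sigma)$. Call the resulting forecast $p'$. As tests, use the coordinates of $p$, $p^\sigma$, and $p'$. The cost is $\poly(K/\delta)$. Every ratio $p'_{\theta'}/p'_\theta$ is a function of $\x_S$ times a function of $\x_{S^c}$.

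For $q\in\{p,p^\sigma\}$,
\[
	b(q)-b(p')=\E\|q-p'\|^2+2\sum_\theta\E[(\one\{\vartheta=\theta\}-p'_\theta)(p'_\theta-q_\theta)].
\]
The last term is at most $4K\delta$ in absolute value when training succeeds, and at most $4$ otherwise. Also, $b(p^\sigma)=b(p)$ because the data are i.i.d. Let $\bar\E$ denote expectation over both the data and the construction. Then
\begin{equation}\label{eq:gain}
	\bar\E\|p-p'\|^2+\bar\E\|p^\sigma-p'\|^2\leq2[b(p)-\bar\E b(p')]+16K\delta .
\end{equation}
Take $\delta=\eta^9/(32K)$. If (i) fails, the right side is at most $\eta^9$, and Lemma \ref{lem:rigid} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\eta=c\,\varepsilon^8/K^{12}$ so that the bound in Lemma \ref{lem:rigid} is at most $\varepsilon$. Set $T=\lceil16/(\varepsilon\eta^9)\rceil$ and $\delta=\varepsilon\eta^9/(64K)$. Let $p^{(0)}$ be the uniform forecast. Obtain $p^{(j+1)}$ from $p=p^{(j)}$ by the construction in the preceding proof, with fresh $S$ and $\sigma$ and with two additions. The procedure is now $(A,p,p^\sigma)$. The tests now also include those of the given auditor and those that define $\eta$-calibration, both applied to the forecast under construction. Inequality \eqref{eq:gain} still holds. Draw $j^*$ uniformly from $\{1,\dots,T\}$ and output $p^{(j^*)}$.

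Seeds of $A$ are stored during training, so each $p^{(j)}$ is a deterministic function of the sample once it is constructed. If it can be evaluated with $r_j$ runs of $A$, then $r_{j+1}\leq\poly(K/\delta)(1+2r_j)$, and training $p^{(j+1)}$ costs at most $\poly(KB/\delta)(1+2r_j)$. This gives the bound on $N$.

With probability at least $1-\delta$, stage $j^*$ succeeds. Then $p^{(j^*)}$ is $\eta$-calibrated and passes the auditor's tests at level $\varepsilon$. Let $g_j$ be the left side of \eqref{eq:gain} for $p=p^{(j)}$, conditional on the first $j$ stages. The Brier risks lie in $[0,2]$ and telescope, so the mean of $g_{j^*}$ is at most $4/T+16K\delta\leq\varepsilon\eta^9/2$. By Markov's inequality, $g_{j^*}\leq\eta^9$ with probability at least $1-\varepsilon/2$. On both events, Lemma \ref{lem:rigid} shows that $p^{(j^*)}$ is $\varepsilon$-factorizable.

Finally, the proof of Corollary \ref{cor:complete} uses the forecast only through \eqref{eq:pass}, and the number of rounds is now free of $n$.
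\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
\emph{Step 1: tuning.} Let $K_n=|F_n|$ and $V_n=\sqrt n(A-\tau)$. Identify each factor of the compact space $[-\infty,\infty]^k\times[0,\infty]^{\mathbb Q^k}$ with $[0,1]$, and enumerate the monomials in the coordinates. For each of the first $K_n$ monomials $g$ that can be evaluated at $(V_n,\Lambda_n)$ and each $t\in F_n$, use the tests $g\,p_0/(p_0+p_t)$ and $g\,p_t/(p_0+p_t)$. Add the test $\one\{p_0<K_n^{-2}\}$, and take $\varepsilon=K_n^{-5}$. Let $F_n$ grow so slowly that the cost is at most $N_n$ and $\max_{t\in F_n}\|t\|=o(\sqrt n)$.

In Steps 2--4, we fix arbitrary deterministic sequences of true values $\theta_0$, of centers $\tau$ with $t_n=\sqrt n(\theta_0-\tau)$ bounded, and of successful training outcomes.

\emph{Step 2: the limit is a likelihood.} Let $Z_n=n^{-1/2}\sum_i\dot\ell_\tau(X_i)$. Assumption \ref{asm:dqm} gives local asymptotic normality along the sequence. Pass to a subsequence on which $t_n\to t_0$ and $(V_n,\Lambda_n,Z_n)\leadsto(V^*,\Lambda,Z)$ under $P_\tau^n$, with $Z\sim N(0,I)$ for some matrix $I$. Put $\mathcal L_t=\exp(t^\top Z-t^\top It/2)$. By \eqref{eq:pass},
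\[
	\Bigl|\E_{\tau+t/\sqrt n}\frac g{1+\Lambda_{n,t}}-\E_\tau\frac{g\Lambda_{n,t}}{1+\Lambda_{n,t}}\Bigr|\leq2K_n\varepsilon\to0 .
\]
Le Cam's third lemma yields $E[g\mathcal L_t/(1+\Lambda_t)]=E[g\Lambda_t/(1+\Lambda_t)]$. This holds for all monomials, and hence for all bounded measurable $g(V^*,\Lambda)$. Taking $g=\one\{\Lambda_t=\infty\}$ shows that $\Lambda_t$ is finite. It follows that
\begin{equation}\label{eq:cond}
	\Lambda_t=E[\mathcal L_t\mid V^*,\Lambda]>0\quad\text{for all }t\in\mathbb Q^k .
\end{equation}

\emph{Step 3: the limit is Gaussian.} Let $D$ be the discriminator that factorizes $p$ under $P_\tau$. Let $\xi_t=\log(D_t/D_0)$, set to zero where it is not finite. Under $P_\tau^n$, we have $p_0\geq K_n^{-2}$ with probability tending to one, and $\|p-\pi^D\|_1=O_P(K_n^{-5})$. With \eqref{eq:cond}, this gives $\log\Lambda_{n,t}=\sum_i\xi_t(X_i)+o_P(1)$.

Fix a finite $F\subset\mathbb Q^k$ containing $e_1,\dots,e_k$, and let $G=(\log\Lambda_t)_{t\in F}$. As a limit of sums of rowwise i.i.d.\ vectors, $(Z,G)$ is infinitely divisible (Kallenberg, 2002, Chapter 15). Since $Z$ is Gaussian, the jump part affects only $G$ and is independent of the Gaussian part. Reweighting by $\mathcal L_t$ therefore translates the law of $G$ and leaves its L\'evy measure $\nu$ unchanged. By \eqref{eq:cond}, the same reweighting multiplies the law of $G$ by $e^{y_t}$. Such exponential tilting turns $\nu(dy)$ into $e^{y_t}\nu(dy)$ (Sato, 1999, Sections 25 and 33). Thus $e^{y_t}=1$ for $\nu$-almost every $y$ and all $t\in F$, which forces $\nu=0$.

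So $(Z,G)$ is Gaussian. Let $S=E[Z\mid G]$ and $J=\Var S\leq I$. For $t\in F$, \eqref{eq:cond} gives
\begin{equation}\label{eq:quad}
	\Lambda_t=E[\mathcal L_t\mid G]=\exp(t^\top S-t^\top Jt/2).
\end{equation}
The cases $t=e_j$ determine the centered vector $S$, so it does not depend on $F$. By continuity in $L^1$, $E[\mathcal L_t\mid V^*,S]$ equals the right side of \eqref{eq:quad} for every $t\in\mathbb R^k$.

Choose $a>0$ for which the supremum in Assumption \ref{asm:pilot} is at most $1/4$. If $\|t\|=3a$, the limit laws of $V_n$ under $\tau$ and $\tau+t/\sqrt n$ are at least $1/2$ apart in total variation. By \eqref{eq:quad}, they are at most $\sqrt{t^\top Jt}/2$ apart. Hence the eigenvalues of $J$ are at least $(3a)^{-2}$.

\emph{Step 4: behavior at $\theta_0$.} By \eqref{eq:quad}, $(V_n,\hat S,\hat J)\leadsto(V^*,S,J)$ under $P^n_\tau$. By the third lemma, the limit under $\theta_0+t/\sqrt n$ is this law reweighted by \eqref{eq:quad} at $t_0+t$. Therefore $\sqrt n(\check\theta-\theta_0)\leadsto Y=J^{-1}S-t_0$, which is $N(0,J^{-1})$ under $\theta_0$. Moreover, the limit law of $(\sqrt n(A-\theta_0),\sqrt n(\check\theta-\theta_0))$ under $\theta_0+t/\sqrt n$ has density
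\begin{equation}\label{eq:dens}
	\exp(t^\top JY-t^\top Jt/2)
\end{equation}
with respect to the limit law under $\theta_0$.

Let $\xi=(\xi_{e_1},\dots,\xi_{e_k})^\top$, and let $s_n$ be $\sqrt n\,\xi\one\{\|\xi\|\leq1\}$ centered under $P_{\theta_0}$. Under $\theta_0$, the sum $\sum_i\xi(X_i)$ has a normal limit with covariance $J$. The Gaussian convergence criterion (Kallenberg, 2002, Chapters 5 and 15) then has three consequences: $nP_{\theta_0}(\|\xi\|>y)\to0$ for every $y>0$; the truncated means sum to the limiting mean plus $o(1)$; and $J_n=P_{\theta_0}s_ns_n^\top\to J$. Hence
\[
	\sqrt n(\check\theta-\theta_0)=J_n^{-1}n^{-1/2}\sum_is_n(X_i)+o_P(1),
\]
and $s_n$ satisfies the Lindeberg condition. By the third lemma, the mean shift of $n^{-1/2}\sum_is_n(X_i)$ under $\theta_0+t/\sqrt n$ is $P_{\theta_0}s_n\dot\ell_{\theta_0}^\top t+o(1)$. By \eqref{eq:dens}, it is $Jt+o(1)$. So $P_{\theta_0}s_n\dot\ell_{\theta_0}^\top\to J$.

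\emph{Step 5: the random center.} With $J_n$ in place of $J$, the conclusions of Steps 3 and 4 say that countably many bounded error terms tend to zero. (Express \eqref{eq:dens} through a countable dense set of compactly supported continuous functions, uniformly over $t$ in balls of integer radius.) The sequences were arbitrary. So for each fixed $H$, each error tends to zero uniformly over $\theta_0$, over $\tau$ with $\sqrt n\|\tau-\theta_0\|_\infty\leq H$, and over successful training outcomes. By a diagonal argument, this remains true for some $H_n\to\infty$.

Given the data and the seed of $A$, the law of $\tau$ is within $\sqrt n\|A-\theta_0\|_1/(2H_n)$ of the law of $\theta_0+H_nU/\sqrt n$ in total variation. Under $\theta_0+t/\sqrt n$ for any fixed $t$, we can thus couple $\tau$ with a center that has the latter law, is independent of the data and the seed, and equals $\tau$ with probability tending to one. Training at this center is independent of $(\X,A(\X))$, and so are $s_n$ and $J_n$.\footnote{To make $s_n$ measurable in the training outcome, choose the factors in Lemma \ref{lem:rigid} from a fixed countable family that is dense in $L^2(P)$ for every Borel probability $P$ on $\mathcal X$.} Training succeeds with probability tending to one. Averaging the conditional conclusions gives (i), the independence of $J$ and $V$, and the density \eqref{eq:dens} for the joint law of $(V,Y,J)$. This density depends only on $(Y,J)$ and has conditional mean one given $J$, which proves (ii).
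\end{proof}

\subsection*{Supporting Lemmas}

The first lemma is the usual progress bound for boosting.

\begin{lem}[One update]\label{lem:step}
Let $D(X)$ be a classifier with positive coordinates for a label $Y$, let $0\leq f\leq1$, and put $v=E[(\one\{Y=y\}-D_y(X))f(X)]$. Multiplying $D_y$ by $e^{\lambda f}$ and renormalizing lowers $-E\log D_Y(X)$ by at least $\lambda v-\lambda^2/8$.
\end{lem}

\begin{proof}
The decrease is $\lambda E[\one\{Y=y\}f]-E\log(1-D_y+D_ye^{\lambda f})$. By Hoeffding's lemma, the logarithm is at most $\lambda fD_y+\lambda^2/8$.
\end{proof}

The second says that an approximate solution of \eqref{eq:swap} is close to a product, with a bound free of $n$. It is a form of the theorem of Harrow and Montanaro (2013). We include the short induction due to Soleimanifar and Wright (2022).

\begin{lem}[Product test]\label{lem:product}
Let $\psi\in L^2(P^n)$. Let $\X,\X'\sim P^n$ and a uniformly random subset $S$ be independent, and put $\omega=E[\psi(\X)\psi(\X')-\psi(\X^S)\psi(\X'^S)]^2$. Then the $L^2$ distance from $\psi$ to the set of products $\prod_if_i(x_i)$ is at most $(2\omega)^{1/4}$.
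\end{lem}

\begin{proof}
By homogeneity, assume $\|\psi\|=1$. Let $\Pi_i$ be the orthogonal projection that symmetrizes a function of $(\x,\x')$ in the pair $(x_i,x_i')$. Averaging the exchange over $S$ gives $\Pi_1\cdots\Pi_n$. So $\omega=2\Phi(\psi)$, where $\Phi(\psi)=1-\|\Pi_1\cdots\Pi_n(\psi\otimes\psi)\|^2$. Let $\Omega(\psi)$ be the supremum of $\langle\psi,f_1\otimes\cdots\otimes f_n\rangle^2$ over unit vectors $f_i$. We claim that $\Phi\geq(1-\Omega^2)/4$. This is trivial for $n=1$.

For $n>1$, write the singular value decomposition $\psi=\sum_j\sqrt{\lambda_j}\,a_j\otimes b_j$ between the first coordinate and the rest, with $\lambda_1$ largest and $\sum_j\lambda_j=1$. Omitting tensor signs within pairs,
\[
	\Pi_1(\psi\otimes\psi)=\sum_j\lambda_j\,a_ja_j\otimes b_jb_j+\sum_{j<l}\sqrt{\lambda_j\lambda_l}\;\frac{a_ja_l+a_la_j}{\sqrt2}\otimes\frac{b_jb_l+b_lb_j}{\sqrt2}.
\]
Its squared norm is $(1+\sum_j\lambda_j^2)/2\leq(1+\lambda_1)/2$. The left factors are orthonormal, and $\Pi_2\cdots\Pi_n$ acts only on the right factors. It lowers the squared norm of the first term by $\lambda_1^2\Phi(b_1)$ and does not raise the others. By induction and $\Omega(\psi)\geq\lambda_1\Omega(b_1)$,
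\[
	\Phi(\psi)\geq\frac{1-\lambda_1}2+\lambda_1^2\Phi(b_1)\geq\frac{1-\lambda_1^2}4+\lambda_1^2\,\frac{1-\Omega(b_1)^2}4\geq\frac{1-\Omega(\psi)^2}4 .
\]
The squared distance to the products is $1-\Omega$, and $(1-\Omega)^2\leq1-\Omega^2\leq2\omega$.
\end{proof}

The last lemma passes from one random split to all observations.

\begin{lem}[Factorization from a random split]\label{lem:rigid}
Let $p$ be $\eta$-calibrated, with $\eta\in(0,1)$. Let $S$ be a uniformly random subset, $\sigma$ a uniformly random permutation, and $p'$ a random forecast with positive coordinates, jointly independent of $(\vartheta,\X)$. Suppose that each ratio $p'_{\theta'}/p'_\theta$ is a function of $\x_S$ times a function of $\x_{S^c}$, and that $\bar\E\|p-p'\|^2+\bar\E\|p^\sigma-p'\|^2\leq\eta^9$. Then $p$ is $CK^{3/2}\eta^{1/8}$-factorizable.
\end{lem}

\begin{proof}
Fix $\theta$ and draw all samples from $P_\theta^n$. For $\theta'\neq\theta$, let
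\[
	\psi=\psi_{\theta'}=\Bigl(\frac{p_{\theta'}}{p_\theta\vee\eta}\Bigr)^{1/4},\qquad\psi'=\Bigl(\frac{p'_{\theta'}}{p'_\theta}\Bigr)^{1/4}.
\]
Calibration gives $P_\theta^n(p_\theta<2\eta)\leq3K\eta$ and $\E_\theta\psi^4\leq2K$. Call a sample \emph{good} if $p_\theta\geq2\eta$ and $\|p-p'\|\leq\eta^4$ there. By Markov's inequality, a sample is bad with probability at most $4K\eta$. At a good sample, $p'_\theta\geq\eta$ and $|\psi^4-\psi'^4|\leq\eta^2$. Hence $|\psi-\psi'|\leq\eta^{1/2}$ and $\psi,\psi'\leq\eta^{-1/4}$ there.

The function $\psi'$ satisfies \eqref{eq:swap} exactly for the set $S$. Given $(S,p')$, each of the four samples in \eqref{eq:swap} has law $P_\theta^n$. So all four are good with probability at least $1-16K\eta$, in which case the two sides of \eqref{eq:swap} for $\psi$ differ by at most $4\eta^{1/4}$. The fourth moment of this difference is at most $16(2K)^2$. By the Cauchy--Schwarz inequality,
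\[
	\omega\leq16\eta^{1/2}+8K(16K\eta)^{1/2}.
\]
By Lemma \ref{lem:product}, $\psi$ is within $CK^{3/8}\eta^{1/8}$ of a product in $L^2(P_\theta^n)$.

Next we make the factors equal. We have $\bar\E\|p-p^\sigma\|^2\leq2\eta^9$. The argument above, with $p^\sigma$ in place of $p'$, shows that $|\psi-\psi^\sigma|\leq\eta^{1/2}$ except with probability $5K\eta$. So the mean square of $\psi-\psi^\sigma$ is at most $CK\eta^{1/2}$, and $\psi$ is within $CK^{1/2}\eta^{1/4}$ of its symmetrization $\bar\psi$. By the theorem of Banach (1938), the supremum of the absolute value of a bounded symmetric multilinear form over unit vectors of a real Hilbert space is unchanged when all arguments are required to be equal. The distance from $\bar\psi$ to the products therefore equals its distance to the functions $\pm\prod_if(x_i)$. Since $\psi\geq0$, taking absolute values can only bring such a function closer to $\psi$. We obtain $f_{\theta'}\geq0$ with
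\[
	\Bigl\|\psi_{\theta'}-\prod_if_{\theta'}(x_i)\Bigr\|_{L^2(P_\theta^n)}\leq CK^{1/2}\eta^{1/8}.
\]

Set $f_\theta\equiv1$ and $D_{\theta'}=f_{\theta'}^4/\sum_{\theta''}f_{\theta''}^4$. Consider the map that sends $(y_{\theta'})_{\theta'\neq\theta}\in[0,\infty)^{K-1}$ to the probability vector proportional to $(y_{\theta'}^4)_{\theta'\in\Theta}$, where $y_\theta=1$. Each partial derivative has $\ell^1$ norm at most $\sup_{y\geq0}8y^3/(1+y^4)\leq8$. The map sends $(\prod_if_{\theta'}(X_i))$ to $\pi^D(\X)$, and it sends $(\psi_{\theta'}(\X))$ to $p(\X)$ when $p_\theta\geq\eta$. Therefore,
\[
	\E_\theta\|p-\pi^D\|_1\leq6K\eta+8K\cdot CK^{1/2}\eta^{1/8}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Banach, S. (1938): ``\"Uber homogene Polynome in $(L^2)$,'' \emph{Studia Mathematica}, 7, 36--44.
\item Blackwell, D. (1953): ``Equivalent Comparisons of Experiments,'' \emph{Annals of Mathematical Statistics}, 24, 265--272.
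\item Cranmer, K., J. Pavez, and G. Louppe (2015): ``Approximating Likelihood Ratios with Calibrated Discriminative Classifiers,'' arXiv:1506.02169.
\item Dwork, C., M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona (2021): ``Outcome Indistinguishability,'' \emph{ACM Symposium on Theory of Computing}.
\item Dwork, C. and P. Tankala (2025): ``Supersimulators,'' arXiv:2509.17994; incorporated in arXiv:2511.03653.
\item Gallant, A. R. and G. Tauchen (1996): ``Which Moments to Match?'' \emph{Econometric Theory}, 12, 657--681.
\item Goldreich, O. (1990): ``A Note on Computational Indistinguishability,'' \emph{Information Processing Letters}, 34, 277--281.
\item Gopalan, P., L. Hu, M. P. Kim, O. Reingold, and U. Wieder (2023): ``Loss Minimization through the Lens of Outcome Indistinguishability,'' \emph{Innovations in Theoretical Computer Science}.
\item H\'ajek, J. (1970): ``A Characterization of Limiting Distributions of Regular Estimates,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 14, 323--330.
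\item Harrow, A. W. and A. Montanaro (2013): ``Testing Product States, Quantum Merlin--Arthur Games and Tensor Optimization,'' \emph{Journal of the ACM}, 60, Article 3.
\item H\'ebert-Johnson, \'U., M. P. Kim, O. Reingold, and G. N. Rothblum (2018): ``Multicalibration: Calibration for the (Computationally-Identifiable) Masses,'' \emph{International Conference on Machine Learning}.
\item Jiang, H., Y. Wang, and Y. Yang (2026): ``Likelihood-Free Inference via Structured Score Matching,'' arXiv:2603.29054.
\item Kaji, T., E. Manresa, and G. Pouliot (2023): ``An Adversarial Approach to Structural Estimation,'' \emph{Econometrica}, 91, 2041--2063; arXiv:2007.06169.
\item Kaji, T. and V. Ro\v{c}kov\'a (2023): ``Metropolis--Hastings via Classification,'' \emph{Journal of the American Statistical Association}, 118, 2533--2547.
\item Kallenberg, O. (2002): \emph{Foundations of Modern Probability}, 2nd ed., Springer.
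\item Klaassen, C. A. J. (1987): ``Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators,'' \emph{Annals of Statistics}, 15, 1548--1562.
\item Le Cam, L. and G. L. Yang (2000): \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed., Springer.
\item Marcussen, C., A. Putterman, and S. Vadhan (2025): ``Characterizing the Distinguishability of Product Distributions through Multicalibration,'' \emph{Computational Complexity Conference}.
\item Nickl, R. and B. M. P\"otscher (2010): ``Efficient Simulation-Based Minimum Distance Estimation and Indirect Inference,'' \emph{Mathematical Methods of Statistics}, 19, 327--364.
\item Sato, K. (1999): \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press.
\item Shen, X., K. Chen, and T. Zhang (2022): ``Asymptotic Statistical Analysis of $f$-divergence GAN,'' arXiv:2209.06853.
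\item Soleimanifar, M. and J. Wright (2022): ``Testing Matrix Product States,'' \emph{ACM--SIAM Symposium on Discrete Algorithms}.
\item Trevisan, L., M. Tulsiani, and S. Vadhan (2009): ``Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution,'' \emph{IEEE Conference on Computational Complexity}.
\item van der Vaart, A. W. (1998): \emph{Asymptotic Statistics}, Cambridge University Press.
\item Zhao, S., M. P. Kim, R. Sahoo, T. Ma, and S. Ermon (2021): ``Calibrating Predictions to Decisions: A Novel Approach to Multi-Class Calibration,'' \emph{Advances in Neural Information Processing Systems}.
\end{list}

\end{document}
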